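\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}
\title{How far can ListFold be improved? A sharp median barrier
for long-short ranking under weak signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ListFold is a listwise loss designed to stress both ends of a ranked stock
list. We determine how much a better transformation function, network or
optimizer can add to it when the signal is weak. Let the returns of $N$ stocks
be a factor signal plus i.i.d.\ symmetric noise of finite Fisher information.
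As the signal vanishes, the best ListFold model captures a fraction $\kappa_N$
of the attainable log-likelihood gain. This fraction is exactly the efficiency
of labelling each stock as above or below the median, and for Gaussian noise
it tends to $2/\pi$. The barrier extends to training. With $T$ weeks of data
and signals of order $(NT)^{-1/2}$, an algorithm that asks $o(NT)$ adaptive
threshold questions about ListFold losses and their derivatives has
asymptotically the same output law when the long-short pairs of every list are
shuffled. In an isotropic linear factor model of fixed dimension, it therefore
needs $1/\kappa_N$ times as much data to earn the same long-short return.
The constant is sharp, and so is the order $NT$. A stage-dependent temperature
removes the barrier.
\end{abstract}

\section{Introduction}

A long-short factor strategy buys the stocks at the top of a predicted list and
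sells those at the bottom. Since only the order matters, it is natural to train
the predictor by learn-to-rank methods \citep{song,lin}. Losses from information
retrieval, such as ListMLE \citep{xia}, do not treat the two ends of a list
alike. \citet{zwc} therefore proposed ListFold, which repeatedly removes the best
and the worst remaining stock as a pair.

ListFold depends on a transformation function $\psi$. For a fixed set of scores,
\citet{zwc} show that the sigmoid version is minimized by separating the upper
half from the lower half. Once the halves are separated, the exponential version
is minimized by sorting completely. This suggests that a good $\psi$ lets the
loss learn from the extremes of the list, and they propose studying other
transformation functions and other networks. We ask how much such changes can
achieve. The relevant regime is that of weak signals: the best rank information
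coefficient (IC) in their study is $0.079$.

Earlier theory for ranking losses treats consistency \citep{dmj}, or efficiency
when the Plackett--Luce model is true \citep{hox,khetan}. Closest to our
question is the classical theory of rank tests, in which $2/\pi$ is the Gaussian
efficiency of the median test \citep{mood,hs}. That theory evaluates one
statistic at a time. We need a bound that holds for all transformation and
scoring functions at once, even when they are chosen adaptively from the data.
For the adaptive part we use the method developed by \citet{lcv} and
\citet{hlps} for two parties who hold correlated data. We know of no earlier
efficiency bound for ListFold.

We obtain two kinds of results. The first concerns the expected loss. We prove
a lower bound that holds in every market, and we evaluate it for weak signals
with i.i.d.\ symmetric noise. There the sigmoid and the exponential are both
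already optimal, and both are exactly as efficient as the median split. The
second concerns training on $N$ stocks and $T$ weeks, with signals of order
$(NT)^{-1/2}$. A learner that asks $o(NT)$ threshold questions about ListFold
losses cannot use the difference between the extreme pairs and the middle pairs.
In a linear factor model we compute exactly the portfolio return that this
costs.

Section \ref{sec:back} recalls the return model, rank scores and ListFold.
Section \ref{sec:main} proves the lower bounds and their sharpness. Section
\ref{sec:cases} gives examples and a modified loss, and Section \ref{sec:end}
concludes. Two lemmas and a Gaussian computation are in the appendices.

\section{Backgrounds}\label{sec:back}

\subsection{Factor Model}
There are $N=2n$ stocks. Unless stated otherwise, their returns in a week are
\begin{equation}\label{model}
R_i=R_0+\mu_i+\xi_i .
\end{equation}
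Here $R_0$ is a market term, which does not affect ranks, and $\mu_i$ is
determined by the factors $X$. The $\xi_i$ are i.i.d.\ and independent of $X$.
Their density $g$ is fixed, even, positive and absolutely continuous, with
distribution function $F$. We put $\ell=-g'/g$ and assume that
$J=\int\ell^2g<\infty$. The ranking $Y$ lists the stocks from best to worst.
Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

\subsection{Overview of Rank Scores}
Let $\xi_{(1)}>\dots>\xi_{(N)}$ and $m_i=\E\,\ell(\xi_{(i)})$, so that
$m_{N+1-i}=-m_i$. For $c,c'\in\mathbb R^n$ write
$\langle c,c'\rangle=\frac1n\sum_kc_kc'_k$. With $m=(m_1,\dots,m_n)$, define
\[
\alpha_N=\langle m,\mathbf 1\rangle,\qquad J_N=\langle m,m\rangle,\qquad
\kappa_N=\alpha_N^2/J_N .
\]
Thus $\kappa_N$ is the squared correlation between the scores $m_i$ and the
labels $\pm1$ of the median split. Jensen's inequality gives $J_N\le J$. If
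$q(x)$ is the probability that a stock with noise $x$ is in the upper half when
$\mu=0$, then $\alpha_N=-2\int g'q=2\int gq'>0$.

We use three classical facts \citep[Chapters II, V and VI]{hs}.
\begin{itemize}
\item[(F1)] For fixed $N$ and $\mu\to0$,
$\;N!\,\mathbb P(Y=y)=1+\sum_im_i\mu_{y_i}+o(|\mu|)$.
\item[(F2)] Let $\phi\in L^2(0,1)$, and let $a_k$ be the mean of $\phi$ at the
$k$-th smallest of $n$ independent uniform variables. Then
$u\mapsto a_{\lceil nu\rceil}$ converges to $\phi$ in $L^2$.
\item[(F3)] For an array with $\max_j|\mu_j|\to0$ and $\sum_j\mu_j^2\to v<\infty$,
\[
\sum_j\log\frac{g(\xi_j-\mu_j)}{g(\xi_j)}=\sum_j\mu_j\ell(\xi_j)-\frac{Jv}2+o_P(1),
\]
and $\sum_j\mu_j\ell(\xi_j)$ converges in law to $\mathcal N(0,Jv)$.
\end{itemize}
Put $\varphi(u)=\ell(F^{-1}(1-u/2))$. Applying (F2) with $N$ points to
$\ell(F^{-1}(1-u))$ shows that $m_{\lceil nu\rceil}\to\varphi(u)$ in $L^2$.
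Hence, as $N\to\infty$,
\begin{equation}\label{limits}
\alpha_N\to\int\varphi=2g(0),\quad J_N\to J,\quad
\kappa_N\to\frac{4g(0)^2}{J},\quad \max_km_k^2=o(N).
\end{equation}

\subsection{ListFold}
At stage $k$ the stocks $S_k=\{y_k,\dots,y_{N+1-k}\}$ remain. The stock $y_k$ is
removed as the long side of a pair, and $y_{N+1-k}$ as its short side. For an
array $W$ of positive numbers, define
\[
L_W(y)=-\sum_{k=1}^n\log\frac{W_{y_k,\,y_{N+1-k}}}{\sum_{u\ne v\in S_k}W_{uv}} .
\]
Then $e^{-L_W}$ is a probability distribution on rankings. ListFold with scores
$f$ is the case $W_{uv}=\psi(f_u-f_v)$. For $\psi=\exp$ it is called
ListFold-exp, and each stage is then the maxdiff model of best-worst choice
\citep{ml}. We allow every positive $W$ and call $L_W$ a \emph{fold loss}.

\section{Our Results}\label{sec:main}

\subsection{Sides, Stages and Fold Learners}
A ranking is equivalent to a triple $(M,O,K)$. The matching $M$ is the set of
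the $n$ unordered long-short pairs. For $p=\{u<v\}\in M$, the \emph{side} $O_p$
is $1$ if $u$ is long and $-1$ otherwise. The \emph{stage} $K_p$ is the step at
which $p$ is removed. With $\Delta_p=\mu_u-\mu_v$, fact (F1) reads
\begin{equation}\label{first}
N!\,\mathbb P(Y=y)=1+\sum_{p\in M}m_{K_p}O_p\Delta_p+o(|\mu|).
\end{equation}
The signal thus lies in products of a side and a function of the stage.

\citet[equation (5)]{zwc} factor each step into choosing a pair and orienting
it. Collecting the two kinds of factors gives
\begin{equation}\label{split}
L_W=L_W^{\rm side}(M,O)+L_W^{\rm stage}(M,K),
\end{equation}
where, with $a$ the long stock and $b$ the short stock of $p$,
\[
L_W^{\rm side}=-\sum_{p}\log\frac{W_{ab}}{W_{ab}+W_{ba}},\qquad
L_W^{\rm stage}=-\sum_{p}\log\frac{W_{ab}+W_{ba}}{\sum_{u\ne v\in S_{K_p}}W_{uv}} .
\]
Neither term involves both sides and stages. Our lower bounds all come from this
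difference between \eqref{first} and \eqref{split}.

\begin{definition}
The \emph{gain} of $W=W(X)$ is $G(W)=\log N!-\E L_W(Y)$, its improvement in log
loss over the uniform forecast. The largest gain of any probabilistic forecast
of $Y$ from $X$ is $G^*=\log N!-H(Y\mid X)$.
\end{definition}

\begin{definition}
Let $Y_1,\dots,Y_T$ be training rankings. A \emph{question} asks whether a given
real number is exceeded by a given finite linear combination of values
$L_W(Y_t)$ and of their partial derivatives, of any order, in the entries of
$W$. Each term may have its own $W$ and $t$. A \emph{fold learner with budget
$B$} is a randomized algorithm that knows the factors and sees the rankings only
through exact answers to at most $B$ adaptively chosen questions.
\end{definition}

By the chain rule, questions cover mini-batch gradients for any network.
Reading a number to $b$ bits takes $b$ questions. So $j$ gradient steps on $d$
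parameters at $b$-bit precision have budget $jdb$, however large the batches
are. The learner may change $\psi$ or the network at any time, and its
computation is unrestricted.

\subsection{Theoretical Analysis}
The scores $(5,4,1,0)$ used by \citet{zwc} illustrate the problem. Multiply them
by $\epsilon$. Flipping the inner pair, which gives $(5,1,4,0)$, raises the
ListFold-exp loss by $6\epsilon$. Exchanging the inner and the outer pair, which
gives $(4,5,0,1)$, raises it by only
$\log(\cosh5\epsilon/\cosh3\epsilon)\sim8\epsilon^2$. An expansion of this kind
does not give a general bound, because $\psi$ need not be smooth and a learner
may evaluate the loss at large scores. We begin instead with an inequality that
needs no model.

Draw a stage $\tau$ uniformly from $\{1,\dots,n\}$, independently of $(X,Y)$. Let
$(u,v)$ be the pair removed at that stage, written in random order. Let
$\sigma=1$ if $u$ is long and $\sigma=-1$ otherwise.

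\begin{theorem}\label{thm:floor}
Let $(X,Y)$ have any joint law and let $W=W(X)$. If $V$ is a function of
$(X,u,v)$ that determines $W_{uv}$ and $W_{vu}$, then
\[
G^*-G(W)\ \ge\ n\,I(\sigma;\tau\mid V).
\]
\end{theorem}

\begin{proof}
The function $\exp(-L_W^{\rm stage})$ is a probability distribution of $(M,K)$.
By Gibbs' inequality, $\E L_W^{\rm stage}\ge H(M,K\mid X)$. Next,
$\frac1n\E L_W^{\rm side}$ is the log loss of a forecast of $\sigma$ that depends
only on $V$, so $\E L_W^{\rm side}\ge nH(\sigma\mid V)$. Subadditivity over the
stages and removal of conditioning give
\[
H(O\mid X,M,K)\le nH(\sigma\mid X,u,v,\tau)\le nH(\sigma\mid V,\tau).
\]
Now subtract $H(Y\mid X)=H(M,K\mid X)+H(O\mid X,M,K)$ from $\E L_W$.
\end{proof}

\begin{theorem}\label{thm:gain}
\emph{(a)} Fix $N$ and let $\mu_i=\epsilon b_i(X)$ in \eqref{model}, where the
$b_i$ are bounded and not almost surely all equal. Then
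\[
\lim_{\epsilon\to0}\ \sup_{W}\ G(W)/G^*=\kappa_N .
\]
With suitable scores, ListFold attains this limit for every positive $\psi$
that has a nonzero derivative at $0$.

\emph{(b)} Fix $0<\rho<1$ and a unit vector $\beta$. Let
$R_i=\rho\,\beta^\top X_i+\sqrt{1-\rho^2}\,\xi_i$, where the vectors $X_i$ and the
$\xi_i$ are independent and standard normal. Over all arrays of the form
$W_{uv}=w(X_u,X_v)$,
\[
\limsup_{N\to\infty}\ \sup_w\ \frac{G(W)}{G^*}\ \le\ \frac2\pi+\frac{6\rho^2}{1-\rho^2}.
\]
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Appendix \ref{app:gauss}. Let $\delta^2>0$ be the
mean of $(b_i-b_j)^2$ over $X$ and over uniformly chosen $i\ne j$. All error terms
below are uniform in $X$.

Suppose that the true law and a forecast have densities $1+x$ and $1+x'$ with
respect to the uniform law, with $x,x'=O(\epsilon)$. Since $x'$ has uniform mean
zero, the gain is the uniform mean of $xx'-x'^2/2$, up to $O(\epsilon^3)$. Under
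the uniform law the sides are independent fair signs given $(M,K)$. By
\eqref{first}, a forecast with $x'=\sum_pc_{K_p}O_p\Delta_p+o(\epsilon)$ therefore
has gain
\begin{equation}\label{gain}
\epsilon^2n\delta^2\Big(\langle c,m\rangle-\tfrac12\langle c,c\rangle\Big)+o(\epsilon^2).
\end{equation}
The true law has $c=m$, so $G^*=\frac12\epsilon^2n\delta^2J_N+o(\epsilon^2)$.

Take $V=(X,u,v)$, which is allowed for every $W$. Sum \eqref{first} over the
rankings with given $(u,v,\tau,\sigma)$. The terms of the other pairs cancel, and
we find that $(u,v,\tau)$ is uniform up to $o(\epsilon)$ and that
\begin{align*}
\E[\sigma\mid V,\tau]&=\epsilon m_\tau(b_u-b_v)+o(\epsilon),\\
\E[\sigma\mid V]&=\epsilon\alpha_N(b_u-b_v)+o(\epsilon).
\end{align*}
A sign with mean $x$ has entropy $\log2-x^2/2+O(x^4)$. Hence
$I(\sigma;\tau\mid V)=\frac12\epsilon^2\delta^2(J_N-\alpha_N^2)+o(\epsilon^2)$.
This does not depend on $W$, so Theorem \ref{thm:floor} gives
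$\sup_WG(W)\le\frac12\epsilon^2n\delta^2\alpha_N^2+o(\epsilon^2)$.

For attainment take $f_i=\alpha_N\mu_i\psi(0)/\psi'(0)$. Then
$W_{uv}/\psi(0)=1+\alpha_N(\mu_u-\mu_v)+o(\epsilon)$. The linear terms cancel in
every denominator of $L_W$, so \eqref{gain} applies with $c=\alpha_N\mathbf 1$.
\end{proof}

We turn to training. Condition on the factors, and let $P$ be the law of the
rankings of $T$ independent weeks from \eqref{model}, with means $\mu_{ti}$. We
consider any sequence of problems in which
\begin{equation}\label{local}
\nu:=NT\to\infty,\qquad \max_{t,i}|\mu_{ti}|=O(\nu^{-1/2}).
\end{equation}
This is the usual local regime, in which the signal is comparable to the
estimation error. Either $N$ or $T$ may stay bounded. From now on, sums over $p$
run over the pairs of all weeks, and $Q\approx Q'$ means that the total variation
distance tends to zero.

To \emph{shuffle} the data is to keep each week's pairs and sides, and to redraw
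its stages as a fresh uniform permutation. The best and the worst stock are then
as likely to land in the middle of the list as at its ends. We write $Q^{\sh}$
for the law of shuffled data from $Q$.

Call $c\in\mathbb R^n$ \emph{admissible} if $\langle c,c\rangle=O(1)$ and
$\max_kc_k^2=o(\nu)$. By \eqref{limits}, $m$ is admissible. Let $P^c$ be the law
under which the weekly $(M,K)$ are independent and uniform, and the sides are
conditionally independent with means $c_{K_p}\Delta_p$. These means are $o(1)$,
so $P^c$ is well defined for large $\nu$.

\begin{theorem}\label{thm:shuffle}
Assume \eqref{local}. For every sequence of fold learners with budget $B=o(NT)$,
the total variation distance between the laws of the output under $P$ and under
$P^{\sh}$ tends to zero. Moreover, $P^{\sh}\approx P^{\alpha_N\mathbf 1}$.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $N$ is fixed or that
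$N\to\infty$. Choose integers $r\to\infty$ with $4B\le r=o(\nu)$. By
\eqref{split}, once the matchings are given, every question compares a function
of the sides with a function of the stages. Lemma \ref{lem:dec} in Appendix
\ref{app:lem} treats such questions when the data consist of independent blocks
with densities in $[e^{-\eta},e^\eta]$. It shows that making sides and stages
independent changes the output law by at most $4\eta\sqrt r+e^{-r/8}$.

We construct a law $Q\approx P$ which, given the matchings, has such blocks with
$\eta^2r\to0$, and has uniform stages independent across weeks. Making sides and
stages independent is then the same as shuffling. Shuffling cannot increase total
variation, so $Q^{\sh}\approx P^{\sh}$ and the first claim follows. For the
second we check that $Q^{\sh}\approx P^{\alpha_N\mathbf 1}$. In both cases we use
$P\approx P^m$, from Lemma \ref{lem:app}.

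\emph{Case 1: $N$ is fixed.} Take $Q=P^m$, with the weeks as blocks. The density
of a week is the product of $1+m_{K_p}O_p\Delta_p$ over its pairs, so
$\eta=O(\nu^{-1/2})$. Averaging over the stages gives the weekly density of
$P^{\alpha_N\mathbf 1}$, up to $O(1/T)$. Hence
$\KL(Q^{\sh}\|P^{\alpha_N\mathbf 1})=T\cdot O(T^{-2})\to0$.

\emph{Case 2: $N\to\infty$.} Let $\varphi_\lambda$ be $\varphi$ clipped to
$[-\lambda,\lambda]$, where $\lambda\to\infty$ and $\lambda^2r/\nu\to0$. Under $Q$,
draw uniform matchings and give each pair an independent uniform key
$U_p\in(0,1)$. Let $K_p$ be the rank of $U_p$ within its week, counted from the
smallest. Draw the sides independently with means $\varphi_\lambda(U_p)\Delta_p$.
The blocks are now the $(O_p,U_p)$. Their densities are
$1+O_p\varphi_\lambda(U_p)\Delta_p$, so $\eta=O(\lambda\nu^{-1/2})$.

Let $a_k=\E[\varphi(U_p)\mid K_p=k]$. By (F2),
\[
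\E(\varphi(U_p)-a_{K_p})^2=J-\langle a,a\rangle\to0,\qquad
\langle a-m,a-m\rangle\to0 .
\]
Thus $\E(\varphi_\lambda(U_p)-m_{K_p})^2\to0$. The relative entropy between signs
with means $x$ and $x'$ is at most $2(x-x')^2$ when $|x'|\le1/2$. Also
$\sum_p\Delta_p^2=O(1)$ for all matchings. It follows that $\KL(Q\|P^m)\to0$.
Finally, $Q^{\sh}=P^{c}$ with $c=(\int\varphi_\lambda)\mathbf 1$, and
$\int\varphi_\lambda-\alpha_N\to0$ by \eqref{limits}. The same entropy bound gives
$Q^{\sh}\approx P^{\alpha_N\mathbf 1}$.
\end{proof}

We now express the loss in terms of portfolio returns. Fix $d$ and $a>0$. Let the
factor vectors $x_{ti}\in\mathbb R^d$ be i.i.d.\ from a fixed, bounded,
rotation-invariant law with identity covariance. Let
\[
\mu_{ti}=\theta^\top x_{ti},\qquad \theta=h/\sqrt\nu,
\]
where $h$ is unknown, independent of the factors, and uniform on the sphere of
radius $a$. After training, a strategy sees the factors of a new week. It buys
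$k$ stocks and sells $k$ others, for a given $1\le k\le n$, so that its positions
are $w_i\in\{-1,0,1\}$. Its \emph{capture ratio} is $\E\sum_iw_i\mu_i$ divided by
the best value available to a trader who knows $h$. For
$\zeta\sim\mathcal N(0,I_d)$ and the first basis vector $e_1$, define the strictly
increasing function
\[
\Gamma(s)=\E\,\frac{\sqrt s+\zeta_1}{|\sqrt s\,e_1+\zeta|}.
\]

\begin{theorem}\label{thm:pnl}
In this linear model let $\nu\to\infty$, with $N$ fixed or $N\to\infty$. Put
$\kappa=\lim\kappa_N$ and $s=a^2\lim J_N$.
\begin{itemize}
\item[(a)] The best limiting capture ratio of procedures that see the training
factors and rankings is $\Gamma(s)$.
\item[(b)] The best limiting capture ratio of fold learners with budget $o(NT)$
is $\Gamma(\kappa s)$. It is attained with budget $O(\log NT)$.
\item[(c)] For every $\delta>0$ there are a constant $C$ and a fold learner with
budget $CNT$ whose limiting capture ratio is at least $\Gamma(s)-\delta$.
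\end{itemize}
\end{theorem}

\begin{proof}
For a trained strategy let $z=\E\sum_iw_ix_i$, averaged over the new week. By
rotation invariance, the largest possible value $z^*>0$ of $u^\top z$ is the same
for all unit vectors $u$. So $\hat z=z/z^*$ lies in the unit ball, and the capture
ratio is $\E\,h^\top\hat z/a$. Sorting by $u^\top x_i$ gives $u^\top\hat z=1$, and
hence $\hat z=u$.

Center the training factors within each week. Then
$\frac1{T(N-1)}\sum x_{ti}x_{ti}^\top\to I_d$ in probability. Along subsequences
we may condition on factors for which this limit holds. For admissible $c$, let
\[
D_c=\nu^{-1/2}\sum_pc_{K_p}\big(x_{{\rm long}(p)}-x_{{\rm short}(p)}\big).
\]
Fix $h$. Under $P^{c'}$, given matchings and stages, $D_c$ is a sum of
independent terms that are uniformly $o(1)$. Lemma \ref{lem:app}(i), polarized
in the weights and in the means, gives the limits of its conditional mean and
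covariance. By Lindeberg's theorem,
\begin{equation}\label{clt}
D_c\Rightarrow\mathcal N\big(\langle c,c'\rangle h,\ \langle c,c\rangle I_d\big).
\end{equation}
Here and below, inner products stand for their limits. Since $P\approx P^m$,
sorting by $D_c^\top x_i$ has limiting capture ratio
\begin{equation}\label{ach}
\Gamma\big(a^2\langle c,m\rangle^2/\langle c,c\rangle\big)
\qquad\text{whenever }\langle c,m\rangle>0 .
\end{equation}

For the upper bounds, suppose that the data follow $P^c$. Let $\Lambda_h$ be its
density with respect to the uniform law $P^0$. Any procedure has capture ratio
at most $\E_0|\E_h(h\Lambda_h/a)|$, where $\E_0$ refers to $P^0$ and $\E_h$
averages over the sphere. Expanding the logarithm and using Lemma
\ref{lem:app}(i),
\[
\Lambda_h-\exp\big(h^\top D_c-a^2\langle c,c\rangle/2\big)\to0
\quad\text{in $P^0$-probability}.
\]
Both terms are bounded in $L^2(P^0)$ uniformly in $h$, because the sides are
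fair signs and $\sum_pc_{K_p}^2\Delta_p^2=O(1)$. By \eqref{clt} with $c'=0$, the
upper bound converges to
\[
\E\Big|\E_h\frac ha\exp\big(h^\top D-a^2\langle c,c\rangle/2\big)\Big|,
\qquad D\sim\mathcal N(0,\langle c,c\rangle I_d).
\]
By symmetry the inner vector is a positive multiple of $D$. Taking its inner
product with $D/|D|$ and shifting the Gaussian measure shows that this limit is
$\Gamma(a^2\langle c,c\rangle)$.

Taking $c=m$ here and in \eqref{ach} proves (a). For (b), Theorem
\ref{thm:shuffle} and dominated convergence in $h$ let us replace $P$ by
$P^{\alpha_N\mathbf 1}$, which gives the bound $\Gamma(\kappa s)$. By \eqref{ach},
$D_{\mathbf 1}$ attains it. The gradient at zero of the ListFold-exp training
loss for linear scores is $-\sqrt\nu D_{\mathbf 1}$. Its coordinates are
$O(\nu)$, so $O(\log\nu)$ questions determine each of them to within $1$.

For (c), take ListFold-exp in one week, with score $f_i=1$ for one stock and $0$
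for the others. Write $L(f)$ for the loss. Then $L(-f)-L(f)$ is $2$ if stock $i$
is long and $-2$ if it is short. If it is removed at stage $j$, then
\[
L(f)+L(-f)=2\log N!+2\sum_{l\le j}\log\Big(1+\frac{2(\cosh1-1)}{|S_l|}\Big),
\]
which is strictly increasing in $j$. Divide the stages into $q$ consecutive groups
of nearly equal size. Then $q$ questions per stock and week reveal every side and
every group. They determine $D_c$ for the vector $c$ of group averages of $m$,
which satisfies $\langle c,m\rangle=\langle c,c\rangle$. If $N$ is fixed, take
$q=n$. Otherwise $\langle c,c\rangle$ tends to the squared norm of the projection
of $\varphi$ on step functions with $q$ equal steps, which tends to $J$ as $q$
grows. Now apply \eqref{ach}.
\end{proof}

Since $a^2=NT|\theta|^2$, a fold learner with budget $o(NT)$ needs $1/\kappa$
times as many weeks to earn the same return. For Gaussian noise and large $N$,
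this factor is $\pi/2\approx1.57$. When $\kappa<1$, part (c) shows that $o(NT)$
cannot be replaced by $O(NT)$ in Theorem \ref{thm:shuffle}.

\begin{remark}
The network of \citet{zwc} has about $55{,}000$ weights and is trained on
$24{,}000$ stock-weeks. That training run is outside the range of Theorems
\ref{thm:shuffle} and \ref{thm:pnl}(b). Theorems \ref{thm:floor} and
\ref{thm:gain} have no budget restriction. Under their assumptions they bound the
out-of-sample gain of any network, however it was trained.
\end{remark}

\section{Case studies}\label{sec:cases}

\subsection{Noise Distributions}
For Gaussian noise, $\kappa_4\approx0.77$, $\kappa_{10}\approx0.69$ and
$\kappa_N\to2/\pi$. In the Gaussian model of Theorem \ref{thm:gain}(b), an IC of
$0.079$ corresponds to $\rho=2\sin(0.079\pi/6)\approx0.083$. The bound there is
then below $0.68$.

For comparison, exponential ListMLE has density $1+\sum_is_if_{y_i}+o(|f|)$, where
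$s_i=1-\sum_{j\le i}(N+1-j)^{-1}$ are the Savage scores. Take $f$ to be the best
multiple of $\mu$. The calculation behind \eqref{gain} shows that its gain ratio
tends to the squared correlation of $(s_i)$ and $(m_i)$. The limits for large $N$
are classical rank-test efficiencies:
\begin{center}
\begin{tabular}{lccc}
\hline\hline
 & Gaussian & logistic & Laplace\\
best fold loss & $2/\pi\approx0.64$ & $3/4$ & $1$\\
ListMLE & $\approx0.82$ & $3/4$ & $(\log2)^2\approx0.48$\\
\hline
\end{tabular}
\end{center}
In this limit ListMLE beats every version of ListFold under Gaussian noise, while
ListFold is optimal under Laplace noise. Our bounds are thus compatible with the
good backtest of \citet{zwc}. They suggest the robustness of the median to heavy
tails as a possible explanation for it.

\subsection{A Strong Factor with No Gain}
Outside model \eqref{model}, fold losses can miss a strong signal entirely.

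\begin{proposition}
If $4$ divides $N$, there are a factor and a law of $Y$ such that the expected IC
is $N/(4(N-1))$ and $G^*=n\log2$, but $G(W)\le0$ for every $W$.
\end{proposition}

\begin{proof}
Give stock $i$ the factor value $i$, and draw $(M,K)$ uniformly. In the first
$n/2$ stages the stock with the larger factor is long. In the other stages it is
short. Then $H(Y)=\log(N!/2^n)$, so $G^*=n\log2$. The sign $\sigma$ is fair given
$(u,v)$ and is determined by $(u,v,\tau)$. Hence $I(\sigma;\tau\mid u,v)=\log2$,
and Theorem \ref{thm:floor} gives $G(W)\le0$.

The centered return ranks at stage $k$ are $\pm(n+\frac12-k)$. Each stock has a
uniform stage and an independent uniform partner. The expected centered rank of
stock $i$ is therefore
\[
\frac n4\cdot\frac{(i-1)-(N-i)}{N-1}=\frac N{4(N-1)}\Big(i-\frac{N+1}2\Big).
\]
The slope of this function of $i$ is the expected Spearman correlation.
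\end{proof}

\subsection{Removing the Barrier}
The barrier comes from using the same pair weights at every stage. Consider
instead
\[
L^{\rm temp}(f,y)=-\sum_{k=1}^n\log
\frac{\exp\big(m_k(f_{y_k}-f_{y_{N+1-k}})\big)}
{\sum_{u\ne v\in S_k}\exp\big(m_k(f_u-f_v)\big)} .
\]
This loss is convex in $f$, shift-invariant and symmetric between the two ends,
and it defines a probability distribution on rankings. At $f=\mu$, formula
\eqref{gain} applies with $c=m$, so its gain ratio in the setting of Theorem
\ref{thm:gain}(a) tends to $1$. For linear scores its gradient at zero is
$-\sqrt\nu D_m$, which attains the optimum in Theorem \ref{thm:pnl}(a). The
temperatures $m_k$ depend on the shape of the noise, and \eqref{ach} gives the
return obtained with any other admissible choice. Stage-dependent exponents for
one-sided rankings go back to \citet{benter}, and \citet{lan} weight the stages
of ListMLE.

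\section{Conclusion}\label{sec:end}
Under weak signals and i.i.d.\ symmetric noise, the best ListFold model is exactly
as efficient as the median split. The sigmoid and the exponential both reach this
limit, and no transformation function or network exceeds it. In the local regime,
adaptive training with $o(NT)$ questions does not exceed it either. Letting the
temperature depend on the stage recovers full efficiency.

Two questions remain. One is the exact capture ratio at budget $CNT$, as a
function of $C$. The other is how the tempered loss performs on market data,
where the noise is neither independent nor identically distributed.

\appendix
\section{Two lemmas on training}\label{app:lem}

Steps 2 and 3 of the next proof follow the symmetric strong data-processing
method of \citet{lcv} and \citet{hlps}. The contraction estimate in Step 3 is of
the kind used by \citet{djw}. Comparing two independent numbers through a median,
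as in Step 1, is a standard device.

\begin{lemma}\label{lem:dec}
Let $(A_j,C_j)$ be finitely many independent blocks, with each $A_j$
finite-valued. Suppose that each block has a density $w_j\in[e^{-\eta},e^\eta]$
with respect to a product probability measure, where $\eta\le1/10$. Let $Q$ be
the law of $(A,C)$, and let $\tilde Q$ be the product of the laws of $A$ and $C$.
An algorithm asks at most $B$ adaptive questions ``is $a(A)>c(C)$?'', for
measurable real functions $a,c$ of its choice. For every integer $r\ge4B$, its
output laws under $Q$ and $\tilde Q$ are within $4\eta\sqrt r+e^{-r/8}$ in total
variation.
\end{lemma}

\begin{proof}
We may fix the randomness of the algorithm.

\emph{Step 1: simulation by a conversation.} Alice holds $A$ and Bob holds $C$.
In each round, let $z$ be a median of the current $a(A)$ under $\tilde Q$, given
the earlier messages. Alice announces the sign of $a(A)-z$, and Bob the sign of
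$c(C)-z$, both in $\{-,0,+\}$. This settles the question unless both signs are
$+$ or both are $-$. In that case they repeat the round with the new median.

The inputs that produce a given transcript form a product set. So under
$\tilde Q$ the variables $A$ and $C$ stay independent given the messages, and each
round succeeds with conditional probability at least $1/2$. Let
$\Pi=(\Pi_1,\dots,\Pi_{2r})$ be the transcript of $r$ rounds, padded if necessary.
By Hoeffding's inequality, $\Pi$ determines all the answers except with
$\tilde Q$-probability at most $e^{-r/8}$. By coupling the transcripts and using
Pinsker's inequality, it suffices to prove that
$\KL(Q_\Pi\|\tilde Q_\Pi)\le32\eta^2r$.

\emph{Step 2: reduction to blocks.} All informations below refer to $Q$. Since
$\tilde Q$ given $\Pi$ is a product measure, the chain rule gives
\[
I(A;C)=\KL(Q\|\tilde Q)\ge\KL(Q_\Pi\|\tilde Q_\Pi)+I(A;C\mid\Pi).
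\]
Put $V_j=(A_{<j},C_{>j})$. Independence gives $I(A;C)=\sum_jI(A_j;C_j\mid V_j)$,
and the chain rule gives $I(A;C\mid\Pi)\ge\sum_jI(A_j;C_j\mid V_j,\Pi)$. Therefore
$\KL(Q_\Pi\|\tilde Q_\Pi)\le\sum_{i,j}d_{ij}$, where
\[
d_{ij}=I(A_j;C_j\mid\mathcal F)-I(A_j;C_j\mid\mathcal F,\Pi_i),\qquad
\mathcal F=(V_j,\Pi_{<i}).
\]

\emph{Step 3: contraction.} Suppose that Alice sends $\Pi_i$. Given $\mathcal F$,
the density of $(A_{\ge j},C_{\le j})$ is the product of $w_j(A_j,C_j)$, a
function of $A_{\ge j}$ and a function of $C_{\le j}$. So $\Pi_i\to A_j\to C_j$ is
a Markov chain given $\mathcal F$. Also, the conditional densities of $C_j$ for
any two values of $A_j$ are within a factor $e^{4\eta}$ of each other.

If two input laws of this channel are at total variation distance $t$, their
output densities satisfy $|q-q'|\le t(e^{4\eta}-1)q'$. By $\KL\le\chi^2$ and
Pinsker's inequality, the channel contracts relative entropy by the factor
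$\omega=(e^{4\eta}-1)^2/2<1$. With the Markov property, this gives
\[
d_{ij}=I(\Pi_i;C_j\mid\mathcal F)\le\omega I(\Pi_i;A_j\mid\mathcal F)
=\omega\big(d_{ij}+I(\Pi_i;A_j\mid C_j,\mathcal F)\big).
\]
Summing over Alice's messages,
\[
\sum_id_{ij}\le\frac\omega{1-\omega}I(\Pi;A_j\mid A_{<j},C_{\ge j})
\le\frac\omega{1-\omega}I(\Pi;A_j\mid A_{<j},C).
\]
The last step holds because $A_j$ and $C_{<j}$ are independent given
$(A_{<j},C_{\ge j})$. The informations on the right sum over $j$ to
$I(\Pi;A\mid C)\le r\log3$. Bob's messages satisfy the same bound, with the order
of the blocks reversed. Finally, $\omega\le12.2\eta^2$ for $\eta\le1/10$, so
$\sum_{i,j}d_{ij}\le2r\omega\log3/(1-\omega)\le32\eta^2r$.
\end{proof}

\begin{lemma}\label{lem:app}
Assume \eqref{local}. Center the means within each week, which does not change
$P$, and put $v=\frac N{N-1}\sum_{t,i}\mu_{ti}^2$.
\begin{itemize}
\item[(i)] If $c$ is admissible and the weekly $(M,K)$ are independent and uniform,
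then $\sum_pc_{K_p}^2\Delta_p^2-\langle c,c\rangle v\to0$ in probability.
\item[(ii)] $P\approx P^m$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A uniform pair in week $t$ has
$\E\Delta_p^2=\frac2{N-1}\sum_i\mu_{ti}^2$, so the sum has mean
$\langle c,c\rangle v$. Given the pair at one stage, the pair at another stage is
within $4/N$ of uniform in total variation. The variance of the sum is therefore
\[
O(T\nu^{-2})\Big(\sum_kc_k^4+\frac1N\Big(\sum_kc_k^2\Big)^2\Big)
=O\Big(\frac{1+\max_kc_k^2}{\nu}\Big)\to0 .
\]

(ii) Pass to a subsequence along which $v$ converges and $N$ is fixed or tends to
infinity. If $N$ is fixed, \eqref{first} shows that the weekly densities of $P$ and
$P^m$ differ by $o(T^{-1/2})$, uniformly. Hence $\KL(P\|P^m)=T\cdot o(1/T)\to0$.

Let $N\to\infty$, and work under the model with zero means. Put
$Z_0=\sum\mu_{ti}\ell(\xi_{ti})$ and $Z=\sum_pm_{K_p}O_p\Delta_p$. Then $Z$ is the
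conditional mean of $Z_0$ given the rankings, so
\[
\E(Z_0-Z)^2=J\sum\mu_{ti}^2-J_Nv\to0 .
\]
By (F3), the likelihood ratio $\Lambda$ of the returns satisfies
$\log\Lambda=Z-Jv/2+o_P(1)$. By (i), so does the likelihood ratio
$\Lambda'=\prod_p(1+m_{K_p}O_p\Delta_p)$ of $P^m$. Both are nonnegative with mean
one, and both converge in law to a variable with mean one. They are therefore
uniformly integrable, and $\E|\Lambda-\Lambda'|\to0$. Conditioning on the rankings
gives the claim.
\end{proof}

\section{The Gaussian bound at a fixed signal}\label{app:gauss}

We prove Theorem \ref{thm:gain}(b). Put $\gamma=2\rho^2/(1-\rho^2)$. The ranking
$Y$ is marginally uniform, so
\[
G^*=I(X;Y)\le I(X;R)=n\log(1+\gamma/2)\le n\gamma/2 .
\]
Theorem \ref{thm:floor} with $V=(X_u,X_v)$ gives
\begin{equation}\label{ratio}
\sup_wG(W)/G^*\le1-\frac2\gamma I(\sigma;\tau\mid V).
\end{equation}

Write $\tau=\lceil nt\rceil$ with $t$ uniform on $(0,1)$, so that
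$I(\sigma;\tau\mid V)=I(\sigma;t\mid V)$. For fixed $t$, the two returns at stage
$\tau$ converge in probability to $\pm q$, where $q=\Phi^{-1}(1-t/2)$ and $\Phi$
is the standard normal distribution function. Given the returns, the $X_i$ are
independent with laws $\mathcal N(\rho R_i\beta,I-\rho^2\beta\beta^\top)$. Hence
the law of $(\sigma,t,V)$ converges in total variation to the one obtained from
$R_u=Z$ and $R_v=-Z$, where $Z=\sigma q$ is standard normal.

The conditional entropy of a sign is continuous in total variation. Indeed, it
is a minimal log loss, and clipping forecasts to $[\delta,1-\delta]$ makes the loss
bounded at a cost of at most $-\log(1-\delta)$. In the limit law, the statistic
\[
D=\frac{\beta^\top(X_u-X_v)}{\sqrt{2(1-\rho^2)}}=\sqrt\gamma Z+\zeta
\]
is sufficient for $Z$, where $\zeta$ is an independent standard normal. Since
$\sigma$ and $q$ are independent,
\[
I(\sigma;\tau\mid V)\to I(\sigma;q\mid D)=I(Z;D)-I(\sigma;D)-I(q;D).
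\]

We bound the three terms. First,
$I(Z;D)=\frac12\log(1+\gamma)\ge\gamma/2-\gamma^2/4$. Second, let
$D_0=D/\sqrt{1+\gamma}$, which is standard normal. Then
$x=\E[\sigma\mid D]=2\Phi(\sqrt\gamma D_0)-1$ satisfies
$|x|\le\sqrt{2\gamma/\pi}\,|D_0|$, and
\[
I(\sigma;D)=\E\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}
\le\E\Big(\frac{x^2}2+\frac{x^4}5\Big)\le\frac\gamma\pi+\frac{\gamma^2}4 .
\]
Third, $Z$ and $D_0$ have squared correlation $\gamma/(1+\gamma)$. Passing from
$Z$ to $q=|Z|$ keeps only the even terms of Mehler's expansion. Bounding relative
entropy by $\chi^2$ gives
\[
I(q;D)\le\sum_{j\ge1}\Big(\frac\gamma{1+\gamma}\Big)^{2j}
=\frac{\gamma^2}{1+2\gamma}\le\gamma^2 .
\]
So the limit of $I(\sigma;\tau\mid V)$ is at least
$(\frac12-\frac1\pi)\gamma-\frac32\gamma^2$. Substituting in \eqref{ratio} gives
the bound $2/\pi+3\gamma$, as claimed. \qed

\end{document}
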